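# A Short Proof of the Mean Squared Error Bound for Horizontally Merged Differentially Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parties that hold data on different individuals can pool their information by merging synthetic records drawn from noisy histograms. Su and Liu bounded the mean squared error of the sample mean of such data by expanding the error over all pairs of bins. We prove their bound from one deterministic inequality and the additivity of variance. The proof covers any number of parties, bin counts and privacy budgets, and gives explicit constants. It also shows how the bound must be read: under Laplace noise its constant necessarily depends on the budgets, and it can fail if negative counts are set to zero. For truncated counts, the same inequality gives the correct worst-case privacy and binning error for budgets up to one.**

***Index Terms*—differential privacy, synthetic data, multi-party, perturbed histogram, mean squared error**

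## I. Introduction

### A. Background and Motivation

A party with a small sample can gain accuracy by pooling its records with those of others, but the records may be too sensitive to share. Su and Liu [1] studied a remedy based on differential privacy (DP) [2]. Every party perturbs a histogram of its data and releases records sampled from it. The releases are stacked into horizontally merged multi-party (HOMM) data.

The basic result of [1] is its Theorem 1, which bounds the mean squared error (MSE) of the HOMM sample mean. The regression results of that paper reuse the same computation. Theorem 1 is the result we reprove.

### B. Our Approach and Contributions

The proof in [1] squares a sum of per-bin errors, each containing both binning error and privacy noise. These errors are biased, so the cross terms survive. The proof therefore needs a bias estimate for each bin, a double sum over pairs of bins, a separate decomposition of the diagonal terms, and a recombination.

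We remove the binning error before squaring. Its total has a deterministic bound, because no record moves by more than one bin width. The remaining sums have independent mean-zero terms, so there are no cross terms to estimate. The pairwise sums in the statement of [1] turn out to be the expansion of a single square.

We work in the model in which the theorem is stated, and we use no result of [1]. Sec II-B spells out the conventions on which the original proof relies. Sec IV shows that three stronger readings of the statement are false. We also apply the argument to truncated counts and to least squares. Only Sec III-A is needed for the main proof.

### C. Related Work

We know of no other proof of the theorem. From [1] we keep three ideas: comparing with the mean of the pooled original data, using boundedness to control the random denominator, and noting that a synthetic bin mean has a conditional expectation free of the noise.

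Centering the numerator of a ratio at its target is a classical device in survey sampling [3]. Kulesza, Suresh and Wang [4, Lemma 1] analyze clipped private ratios through a second-order expansion and a tail bound on the denominator; see also [5]. That approach gives sharp leading constants, which we do not seek.

Wasserman and Zhou [6] and He, Vershynin and Zhu [7] bound distances between distributions for a single perturbed histogram. The latter also separate movement within cells from changes in counts. The bias of truncated Laplace noise is studied in [8]. Example 2 uses the standard two-point method, as applied to private estimation in [9].

## II. Preliminaries

### A. Definitions

**Definition 1 (ϵ-DP [2]).** A mechanism is ϵ-differentially private if adding or removing one record changes the probability of every output event by a factor of at most $\exp(\epsilon)$.

**Definition 2 (Laplace mechanism for histograms [2]).** Each count receives independent noise with density $(\epsilon/2)\exp(-\epsilon|t|)$. This mechanism is ϵ-DP. The noise has mean $0$ and variance $2/\epsilon^2$.

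We write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. This norm obeys the triangle inequality, and $\|\sum_b Z_b\|^2=\sum_b\|Z_b\|^2$ for independent mean-zero $Z_b$.

### B. Problem Setting

Party $k=1,\dots,g$ has $n_k$ records, $m_k$ bins and budget $\epsilon_k$. Put $n=\sum_k n_k$ and $m=\sum_k m_k$. The pooled records $y_1,\dots,y_n$ are independent copies of a variable $Y\in[-B,B]$ with mean $\mu$ and variance $\sigma^2$. Their average is $\bar y$.

We index the bins of all parties by $b=(k,j)$. Bin $b$ has count $n_b$ and midpoint $c_b$, and record $i$ falls in bin $b(i)$ of its own party. The model of [1, Sec III] has four ingredients.

1. **Bins.** Party $k$ divides $[-B,B]$ into bins of width $2B/m_k$. A width of this order is used in [1, Eqs (6), (7)].

2. **Counts.** The sanitized counts are $\tilde n_b=n_b+e_b$, with total $\tilde n$. The $e_b$ have mean zero and are independent of each other and of the data. We allow any such noise and put $V=\sum_b\mathbb E e_b^2$.

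3. **Synthetic values.** The value $\tilde y_b$ is an average of uniform draws from bin $b$, made independently across bins. Since $\tilde n_b$ need not be a positive integer, the number of draws may be any positive integer determined by it. Given the data, the pairs $(e_b,\tilde y_b)$ are thus independent, and $\mathbb E(\tilde y_b\mid e_b)=c_b$.

4. **Estimate.** The sample mean $\tilde\mu$ is $\sum_b\tilde n_b\tilde y_b/\tilde n$ clipped to $[-B,B]$, with $\tilde\mu=0$ if $\tilde n=0$. The derivation of [1, Eq (4)] takes $|\tilde\mu|\le B$ for granted. Clipping has no effect when that holds, and Example 1 shows that it cannot be omitted.

## III. Theoretical Analysis

### A. Expected Value

Theorem 1 of [1] states that

$$\mathbb E(\tilde\mu-\mu)^2=O\left(\Big(\frac{6m}{\bar\epsilon}+\overline{n^2}+2\overline{nn'}\Big)\frac{B^2}{n^2}+\frac{\sigma^2}{n}\right),\tag{1}$$

where

$$\frac m{\bar\epsilon}=\sum_k\frac{m_k}{\epsilon_k},\qquad \overline{n^2}=\sum_{k,j}\frac{n_{kj}^2}{m_k^2},\qquad \overline{nn'}=\sum_{(k,j)\ne(k',j')}\frac{n_{kj}n_{k'j'}}{m_km_{k'}}.$$

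Put $M=m/\bar\epsilon$ and $H=\sum_k n_k/m_k$. The last two sums are the diagonal and off-diagonal parts of $(\sum_{k,j}n_{kj}/m_k)^2=H^2$. Hence $H^2\le\overline{n^2}+2\overline{nn'}\le2H^2$, and Eq (1) says exactly that the MSE is $O(\Delta)$, where

$$\Delta=(6M+H^2)\frac{B^2}{n^2}+\frac{\sigma^2}{n}.$$

**Theorem 1 (MSE bound for the sample mean).** *In the setting of Sec II-B,*

$$\|\tilde\mu-\mu\|\le\frac{\sigma}{\sqrt n}+\frac{2BH+4B\sqrt V}{n}.\tag{2}$$

*In particular, $\mathbb E(\tilde\mu-\mu)^2\le(5+3V/M)\,\Delta$.*

*Proof.* Condition on the data. Since $y_i$ and $\tilde y_{b(i)}$ lie in the same bin,

$$\Big|\sum_b n_b(\tilde y_b-\bar y)\Big|=\Big|\sum_i(\tilde y_{b(i)}-y_i)\Big|\le\sum_k n_k\frac{2B}{m_k}=2BH.$$

We have $n\le|\tilde n|+|\sum_b e_b|$ and $|\tilde\mu-\bar y|\le2B$, and clipping does not increase the distance to $\bar y$. Therefore

$$\begin{aligned}n|\tilde\mu-\bar y|&\le\Big|\sum_b\tilde n_b(\tilde y_b-\bar y)\Big|+2B\Big|\sum_b e_b\Big|\\&\le2BH+\Big|\sum_b e_b(\tilde y_b-\bar y)\Big|+2B\Big|\sum_b e_b\Big|.\end{aligned}\tag{3}$$

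Both sums in the last line have independent mean-zero terms, since $\mathbb E[e_b(\tilde y_b-\bar y)]=(c_b-\bar y)\mathbb Ee_b=0$. As $|\tilde y_b-\bar y|\le2B$, each of the last two terms has norm at most $2B\sqrt V$. This holds for every data set, so the triangle inequality and $\|\bar y-\mu\|=\sigma/\sqrt n$ give Eq (2). By Cauchy–Schwarz, the square of its right side is at most $\big(1+4+\frac{16V}{6M}\big)\Delta$. □

We note the following consequences.

- **Recovery of Eq (1).** In [1, Eqs (4), (7)] the total noise variance is evaluated as $V=M$. With that value, the MSE is at most $8\Delta$. The Laplace mechanism actually has $V=2\sum_k m_k/\epsilon_k^2\le2M/\epsilon_{\min}$, where $\epsilon_{\min}=\min_k\epsilon_k$. This gives
$$\mathbb E(\tilde\mu-\mu)^2\le(5+6/\epsilon_{\min})\,\Delta.$$
So Eq (1) holds uniformly in $g$, the $n_k$, the $m_k$ and the distribution of $Y$. By Example 2, no proof can make the constant independent of the budgets.

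- **Benefit of sharing.** The sampling term in Eq (2) has coefficient one, whereas the calculation in [1] carries $2\sigma^2/n$. The merged data outperform the original data of party $k$ whenever $(2BH+4B\sqrt V)/n<\sigma(n_k^{-1/2}-n^{-1/2})$.

- **Other bins.** Suppose the bins of party $k$ are unequal or multivariate, with width at most $w_k$ along $Y$. The same proof gives Eq (2) with $\sum_k n_kw_k$ in place of $2BH$.

### B. Truncated Counts

The release procedure of [1, Sec II-B] differs from the model analyzed there in that it sets negative counts to zero. Let $e_b$ be Laplace noise with budget $\epsilon_k$, and let $[e_b]$ be the nearest integer. Take $\tilde n_b=\max\{n_b+[e_b],0\}$ and release $\tilde n_b$ draws from bin $b$. Now $\tilde\mu$ is the ordinary mean of the released records, and clipping has no effect.

**Theorem 2 (error under truncation).** *Let $\rho=\min\{1,(H+M)/n\}$. With truncated counts,*

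$$\|\tilde\mu-\mu\|\le\sigma/\sqrt n+12B\rho.\tag{4}$$

*If all $\epsilon_k\le1$ and $Y\equiv-B$, then $\|\tilde\mu-\mu\|\ge B\rho/16$.*

*Proof.* Let $D=\sum_b|\tilde n_b-n_b|$. Since $|\tilde n_b-n_b|\le|[e_b]|\le2|e_b|$, we have $\|D\|\le2\sqrt2M\le3M$. Eq (3) is deterministic, so it holds with $\tilde n_b-n_b$ in place of $e_b$. It gives $n|\tilde\mu-\bar y|\le2BH+4BD$. Together with $|\tilde\mu-\bar y|\le2B$, this proves Eq (4).

For the lower bound, let $T=\tilde n(\tilde\mu+B)$, so that $\mathbb ET=\sum_b(c_b+B)\mathbb E\tilde n_b$. All records of party $k$ lie in its first bin, where $c_b+B=B/m_k$. Since $\mathbb E\tilde n_b\ge n_b$, we get $\mathbb ET\ge BH$. Also,

$$\mathbb E\tilde n_b\ge\sum_{l\ge1}\Pr\big(e_b>l-\tfrac12\big)=\frac1{4\sinh(\epsilon_k/2)}\ge\frac1{3\epsilon_k}.$$

The midpoints of each party sum to zero, so $\mathbb ET\ge BM/3$. Combining the two estimates and applying Cauchy–Schwarz,

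$$B(H+M)/4\le\mathbb ET\le\|\tilde n\|\,\|\tilde\mu+B\|.$$

Finally, $\|\tilde n\|\le n+3M\le4\max\{n,H+M\}$. □

**Corollary 1 (validity of Eq (1) under truncation).** *Consider any family of choices of $g,n_k,m_k$ and $\epsilon_k\le1$. With truncated counts, Eq (1) holds uniformly over the family and over the distribution of $Y$ if and only if $\rho^2=O((M+H^2)/n^2)$.*

*Proof.* Eq (4) gives sufficiency. The lower bound, in which $\sigma=0$, gives necessity. □

For these budgets, Eq (3) therefore proves Eq (1) for truncated counts in every regime where it holds uniformly in $Y$. One such regime is $m_k^2\le n_k\epsilon_k$ for all $k$, since then $M\le H$.

### C. Linear Regression

The argument also applies when the denominator is a matrix. Return to the additive counts of Sec II-B. Let the records $z_i=(x_i,y_i)$ lie in a bounded box $\Omega\subset\mathbb R^{p+1}$, which party $k$ divides into cells of diameter at most $w_k$. Put $W=\sum_k n_kw_k$, and let $|\cdot|$ denote the Euclidean or Frobenius norm.

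For a function $f$ on $\Omega$, let $\tilde f_b$ be its average over the draws in cell $b$, and put $\tilde T(f)=\sum_b\tilde n_b\tilde f_b$. Write $\tilde G=\tilde T(xx^T)$. Let $\tilde\beta$ be the projection of the least squares estimate $\tilde G^{-1}\tilde T(xy)$ onto the ball of radius $R$ about the origin, with $\tilde\beta=0$ if $\tilde G$ is singular.

**Theorem 3 (error bound for least squares).** *Let the $x_i$ be fixed, with $|x_i|\le B_X$ and $G=\sum_i x_ix_i^T\succeq n\lambda I$ for some $\lambda>0$. Let $y_i=x_i^T\beta+\eta_i$, where $|\beta|\le R$ and the $\eta_i$ are independent with mean $0$ and variance $\sigma^2$. Then*

$$\|\tilde\beta-\beta\|\le\frac{\sigma B_X}{\lambda\sqrt n}+\frac{C(W+\sqrt V)}{\lambda n},$$

*where $C$ depends only on $\Omega$ and $R$.*

*Proof.* For Lipschitz $f$,

$$\tilde T(f)-\sum_i f(z_i)=\sum_i\big(\tilde f_{b(i)}-f(z_i)\big)+\sum_b e_b\tilde f_b.$$

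As in Theorem 1, the first sum is at most $\mathrm{Lip}(f)W$ in size, and the second has independent mean-zero terms given the data. Hence

$$\Big\|\tilde T(f)-\sum_i f(z_i)\Big\|\le\mathrm{Lip}(f)\,W+\sup_\Omega|f|\,\sqrt V.\tag{5}$$

The least singular value $s$ of $\tilde G$ satisfies $n\lambda\le s+|\tilde G-G|$. Put $h(x,y)=x(y-x^T\beta)$. Projection does not increase the distance to $\beta$, so $s|\tilde\beta-\beta|\le|\tilde T(xy)-\tilde G\beta|=|\tilde T(h)|$. Thus

$$n\lambda|\tilde\beta-\beta|\le|\tilde T(h)|+2R|\tilde G-G|.$$

Apply Eq (5) to $h$ and to $xx^T$, and use $\|\sum_i h(z_i)\|=\|\sum_i x_i\eta_i\|\le\sigma B_X\sqrt n$. □

## IV. Examples

Each example has one party and Laplace noise, and rules out a stronger reading of Eq (1). Below, $t\ge2$ is an integer.

**Example 1 (additive counts require clipping).** Let $m=2$. Given the noisy counts, the unclipped ratio has mean

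$$\frac B2\cdot\frac{\tilde n_2-\tilde n_1}{\tilde n_1+\tilde n_2}.$$

The counts have a positive continuous joint density, so the square of this expression is not integrable near the line $\tilde n_1+\tilde n_2=0$. By Jensen's inequality, the unclipped ratio has infinite MSE.

**Example 2 (the constant must depend on the budgets).** Let $n=t^3$, $m=t$ and $\epsilon=1/n$. The populations $Y\equiv B$ and $Y\equiv-B$ both have $\Delta=7B^2/t^2$. Their histograms are at $\ell_1$ distance $2n$, so the densities of the noisy counts differ by a factor of at most $\exp(2)$. Every estimate $\theta$ computed from these counts therefore satisfies

$$\begin{aligned}\mathbb E_+(\theta-B)^2+\mathbb E_-(\theta+B)^2&\ge\exp(-2)\,\mathbb E_+\big[(\theta-B)^2+(\theta+B)^2\big]\\&\ge2\exp(-2)B^2.\end{aligned}$$

One of the two MSEs is at least $\exp(-2)B^2$, although $\Delta\to0$ as $t\to\infty$.

**Example 3 (truncation can break the bound at a fixed budget).** Let $n=t^3$, $m=t^2$, $\epsilon=1$ and $Y\equiv-B$, with truncated counts. Then $\Delta=7B^2/t^4$, while Theorem 2 shows that the MSE is at least $B^2/(256t^2)$.

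## V. Summary and Discussion

The MSE bound of Su and Liu follows from Eq (3) and the additivity of variance. Its three terms come from sampling, from moving records within their bins, and from summing independent noise. Truncation biases the noise, and for budgets up to one it raises the worst-case noise contribution to the root MSE from $O(B\sqrt V/n)$ to order $B\min\{1,M/n\}$.

Theorem 3 shows that the method extends to regression. It is stated in terms of cell diameters and a lower bound on the design matrix, and we do not claim the printed forms of Theorems 2–4 of [1]. We have also not tried to optimize the constants in the binning and noise terms.
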